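# An Approximation Scheme for Universal Facility Location in Undirected Networks with Constant Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study universal facility location in an undirected network whose links have capacities but no lengths. Every facility has an arbitrary non-decreasing cost function, which may impose a hard capacity, and demands are served by a splittable single-commodity flow. For every fixed ε > 0, we give a deterministic polynomial-time algorithm whose facility cost is at most 1 + ε times the optimum. It respects all facility capacities and exceeds the link capacities by a factor that depends only on ε. The earlier route to near-optimal cost, through tree approximations of the network, loses a factor polylogarithmic in the number of vertices.

## 1 Introduction

Universal facility location lets the cost of a facility depend on its load, but the metric version treats transport as unlimited. In a physical network the links also have capacities. This difference matters for local search. The metric analyses reroute an exchange flow onto a forest and then compare small pieces of that forest. With link capacities, such a rerouting can overload a link by an unbounded factor. We show that a suitable local search nevertheless comes arbitrarily close to the optimal facility cost at constant congestion.

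**Universal Facility Location in a network.** We are given an undirected graph $G=(V,E)$ with capacities $c_{ij}>0$ and demands $d_v\ge0$. Each vertex $v$ has an explicit list $A_v$ of sizes, containing 0, with non-decreasing costs $f_v(a)$ and $f_v(0)=0$. For any other real $a$, $f_v(a)$ is the cost of the least listed size that is at least $a$. It is $\infty$ if there is no such size, so $\max A_v$ is a hard capacity. All numbers are rational and written in binary.

A *flow* $z$ assigns a signed value to each link, and $\partial z(v)$ is its net outflow at $v$. Its *congestion* is $\|z\|=\max|z_{ij}|/c_{ij}$. A *solution* consists of an allocation $u$, with $u_v\in A_v$, and a flow $z$ with $d+\partial z\le u$. Its cost is $C_f(u)=\sum_v f_v(u_v)$. We assume that a solution of congestion at most 1 exists. Let $(u^*,z^*)$ be a cheapest one and $F^*$ its cost.

**Related works.** Mahdian and Pál [14] introduced the metric problem and extended the local search of Pál, Tardos and Wexler [15] to it. Their ratio was improved by Vygen [17], then by Angel, Nguyen Kim Thang and Regnault [3] using an operation that opens and closes capacity simultaneously, and then to 5 by Bansal, Garg and Gupta [5]. For capacitated $k$-median, Li [12] obtained a constant factor with $(1+\epsilon)k$ facilities under soft capacities; see also [8]. None of these results has link capacities.

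The closest work is on Simultaneous Source Location, due to Andreev et al. [2]. It is the case of our problem with unlimited facilities of unit cost. They solve it on trees and apply Räcke's decomposition [16], obtaining the optimal number of sources with congestion $O(\log^2|V|\log\log|V|)$. Henzinger et al. [11] give faster and dynamic versions with cost factor $1+\epsilon$ and congestion that still grows with $|V|$. At congestion 1, the greedy algorithm for submodular cover [18] gives a logarithmic cost factor.

**Contributions.** For fixed ε > 0, we find in polynomial time a solution of cost at most $(1+\epsilon)F^*$ whose congestion depends only on ε (Theorem 1). The result holds for arbitrary non-decreasing costs and non-uniform hard capacities. Neither relaxation can be dropped unless P = NP (Section 2.5).

The main idea is to search among *fractional* solutions. A facility may be fractional only if every sparse cut around it encloses much more cost than its own. Relative to this relaxation, the changes that must be made integrally fall into groups of bounded size, each behind a sparse cut. A single rounding at the end loses little.

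The result has two limitations. The congestion bound is doubly exponential in roughly $1/\epsilon$. Links carry no distance costs, so we do not improve the ratio 5 for the metric objective.

We use several known tools: greedy covering [18], shifting [4], and the Lovász–Cherkassky theorem [7, 13]. Our initial solution borrows from An, Singh and Svensson [1] the idea of fixing the heavily used facilities and filling them maximally, within the round-or-cut method of [6].

## 2 Algorithm and Analysis

Let $\rho(X)$ be the capacity of the cut around $X\subseteq V$. The function $\rho$ is submodular and satisfies
$$\rho(X\setminus Y)+\rho(Y\setminus X)\le\rho(X)+\rho(Y).\tag{1}$$
A vector $b$ is *α-feasible* if $b(X)\ge d(X)-\alpha\rho(X)$ for all $X$. By max-flow min-cut, this holds exactly when some flow with $\|z\|\le\alpha$ has $d+\partial z\le b$. We call $b$ *α-routable* if it is α-feasible for zero demands. Path decompositions always follow the direction of the flow on each link.

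Fix an α-feasible vector $b$ and finitely many *requests*, each with a location, a maximum amount and a non-negative weight per unit. For an extra supply $e\ge0$, let $\mathcal G(e)$ be the maximum weight of served amounts $t$ such that $b+e-t$ is α-feasible. This is a linear program. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Lemma 1.** *The function $\mathcal G$ is non-decreasing, and for all $e,e^*\ge0$,*
$$\mathcal G(e\vee e^*)-\mathcal G(e)\le\sum_v\big(\mathcal G(e\vee e^*_v\mathbf 1_v)-\mathcal G(e)\big).$$

*Proof.* The servable amounts form a polymatroid. Hence $\mathcal G$ is a non-negative combination, over weight thresholds, of the ranks of the sets of requests above each threshold. Each rank has the form $\min_X(e(X)+\psi(X))$ with $\psi$ submodular.

Let $X$ and $X'$ be minimizers for $e$ and $e'$. Using $X\cap X'$ for $e\vee e'$ and $X\cup X'$ for $e\wedge e'$ gives $\mathcal G(e\vee e')+\mathcal G(e\wedge e')\le\mathcal G(e)+\mathcal G(e')$. Raise one coordinate at a time and add the resulting inequalities. □

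Assume that $1/\epsilon\ge2$ is an integer, and set
$$\eta=\frac{\epsilon}{600},\quad M=\frac{64}{\epsilon\eta},\quad N=\frac M\eta,\quad R=M^{3/\eta},$$
$$K=2NMR,\quad L=2MR,\quad \delta=\frac{\eta^2}{8L^2},\quad T=\frac1\delta .$$
Lemma 6 supplies an initial solution of congestion 2 and cost at most $300F^*$. Let Γ be twice its cost, so that $\eta\Gamma\le\epsilon F^*$. If Γ = 0, we return that solution.

### 2.1 Operations

The algorithm maintains a *mass* $\mu_v\ge0$ at every vertex and a number $m\in[M/4,M]$. For a cost $k\ge0$, define
$$r_v(k)=\min\Big\{\frac{\rho(X)}{1-\mu(X)/(mk)}\ :\ v\in X,\ \mu(X)<mk\Big\}.$$
The value is $\infty$ if no set qualifies. Otherwise let $X_v(k)$ be an inclusion-minimal minimizer. Both are computed by parametric minimum cut. They have four properties.

- **(R1)** $r_v(k)$ is non-increasing in $mk$ and non-decreasing in μ.
- **(R2)** $\rho(X_v(k))\le r_v(k)$ and $\mu(X_v(k))<mk$.
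- **(R3)** If $k>0$, $v\in X$ and $\mu(X)\le mk/2$, then $r_v(k)\le2\rho(X)$.
- **(R4)** If $v\notin X_{v'}(k')$ and $v'\notin X_v(k)$, then these two sets are disjoint.

The first three are immediate. For (R4), every proper subset of $X_v(k)$ containing $v$ has a strictly larger cut, by minimality. A non-empty intersection would therefore contradict (1).

A *fractional solution* consists of a flow $z$, with loads $x=d+\partial z$, and levels $0\le l_v\le x_v\le h_v\le\max A_v$. The cost $p_v$ of vertex $v$ is the linear interpolation at $x_v$ between $f_v(l_v)$ and $f_v(h_v)$. We maintain numbers α and $\beta_0$ such that
$$\|z\|\le\alpha,\qquad p_v\le\min\{f_v(x_v),\mu_v\},\qquad h_v-l_v\le\beta_0\,r_v(f_v(h_v)).\tag{2}$$

In one round, put
$$\kappa=\alpha+1,\qquad \beta=\max\{2\beta_0,\ 8\kappa(N+1)/\eta\},\qquad w_v(k)=\beta r_v(k).$$
The *window* of $v$ is
$$I_v=\{a\in[0,\max A_v]:\ |a-x_v|\le w_v(\max\{f_v(a),p_v\})\}.$$
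By (R1) and (2), it is a closed interval containing $[l_v,h_v]$. Let $\hat f_v$ be the lower convex envelope of $f_v$ on $I_v$. It is piecewise linear and non-decreasing, and $\hat f_v(x_v)\le p_v$. The next lemma shows that using this envelope preserves the last condition of (2), with new parameters.

**Lemma 2.** *Every value of $\hat f_v$ interpolates $f_v$ between two levels $a\le a'$ satisfying*
$$a'-a\le2T\,w_v\big((1-1/T)f_v(a')\big).$$

*Proof.* Omit the index $v$. Choose $a,a'\in I$ such that the envelope is their chord on $[a,a']$. Put $k=(1-1/T)f(a')$ and suppose that $a'-a>2Tw(k)$. Since $f$ lies on or above the chord and is non-decreasing, every level at least $a'-2w(k)$ costs at least $k$.

As $a'\in I$, we have $|a'-x|\le w(k)$. Hence $f(h)\ge f(x)\ge k$, and (2) gives $h-l\le w(k)$. Thus $l\ge a'-2w(k)$, so $p\ge f(l)\ge k$. Now $a\in I$ gives $|a-x|\le w(k)$. Therefore $a'-a\le2w(k)$, a contradiction. □

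Let $\chi(t)=t+\epsilon\max\{t,0\}$. The *profit* of changing the costs from $p$ to $p'$ is $-\sum_v\chi(p'_v-p_v)$. The surcharge on increases will keep the total mass small. There are three operations.

- **Open-close**$(Y,Q)$. Here $Y\subseteq V$, and $Q$ assigns listed sizes to at most $K$ vertices of $Y$. A vertex assigned size $a$ takes the window and envelope it would have if $l_v=x_v=h_v=a$ and $p_v=f_v(a)$. Other vertices keep theirs. Choose a flow ζ inside $G[Y]$ with $\|\zeta\|\le\kappa$, and points $x'_v\ge x_v+\partial\zeta(v)$ in the windows, to minimize
$$\sum_{v\in Y}\chi\big(\hat f_v(x'_v)-p_v\big).$$
The $x_v$ and $p_v$ in this program are the current ones. It is a linear program.
- **Adjust.** This is Open-close$(V,\emptyset)$.
- **Open**$(a)$, for an allocation $a$. Every vertex with $a_v>x_v$ receives size $a_v$. The extra supply $e=(a-x)^+$ is used to lower loads within their windows. Choose $\xi\ge0$, with $x_v-\xi_v\in I_v$ and $e-\xi$ κ-routable, to maximize
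$$\sum_v\big(p_v-\hat f_v(x_v-\xi_v)\big).$$
Call the maximum $\mathcal G(e)$.

In Open, each summand is concave and piecewise linear. So $\mathcal G$ is a non-negative constant plus a function of the kind in Lemma 1. The profit of Open is at least
$$\mathcal G((a-x)^+)-(1+\epsilon)C_f(a).\tag{3}$$
Indeed, an opened vertex contributes at most $p_v$ to $\mathcal G$, and its true profit is at least $p_v-(1+\epsilon)f_v(a_v)$.

The *region* of $v$ is $Y_v=X_v(2Rp_v)$, when this set exists. Its mass is less than $Lp_v$. Let $P_v$ be the largest profit of Open-close$(Y_v,Q)$ over all $Q$, and let $P_v=0$ if $v$ has no region. Enumerating $Q$ takes polynomial time because $K$ is constant. Operations on disjoint regions can be performed together, and their combined flow has congestion at most κ.

**Lemma 3.** *Suppose that $p(V)\le\Gamma/2$ and one of the following holds:*

*(a) Adjust has profit at least $\eta\Gamma$;*

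*(b) expression (3) is at least $\eta\Gamma$ for some allocation $a$ with $C_f(a)\le\Gamma/2$;*

*(c) $\sum_vP_v\ge\eta\Gamma$.*

*Then a change of profit at least $\delta\Gamma$, with a flow of congestion at most κ, can be found in polynomial time.*

*Proof.* Case (a) is immediate.

For (b), charge $(1+\epsilon)f_v(a')$ for buying size $a'$ at $v$. Repeatedly buy any size whose marginal gain in $\mathcal G$ is positive and at least $1+\eta/4$ times its charge. Let $e$ be the final supply. By Lemma 1,
$$\mathcal G((a-x)^+)\le\mathcal G(e)+(1+\eta/4)(1+\epsilon)C_f(a).$$
Hence $\mathcal G(e)\ge3\eta\Gamma/4$. The total charge is at most $\mathcal G(e)/(1+\eta/4)$, so the profit is at least $3\eta^2\Gamma/20\ge\delta\Gamma$.

For (c), let $Z$ be the set of vertices with a region and $P_v\ge\eta p_v$. We have $P_v\le p(Y_v)\le Lp_v$, and vertices outside $Z$ contribute at most $\eta\Gamma/2$. Thus $p(Z)\ge\eta\Gamma/(2L)$. Consider the multilinear function
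$$\sum_{v\in Z}p_vy_v-\sum_{v\in Z}\ \sum_{v'\in Z\cap Y_v,\ v'\ne v}p_{v'}y_vy_{v'} .$$
At $y\equiv1/(2L)$ it is at least $p(Z)/(4L)$. Round the coordinates to 0 or 1, one at a time, without decreasing it. Then discard every chosen vertex that lies in another chosen vertex's region.

The survivors have total cost at least $p(Z)/(4L)$, and their regions are disjoint by (R4). Their operations together have profit at least $\eta p(Z)/(4L)\ge\delta\Gamma$. □

### 2.2 The Local Search Algorithm

After each change we *normalize* the solution as follows.

1. If a load is negative, delete flow paths ending there until it is zero. This increases no link flow and no positive load, and creates no negative load.
2. Lower each chosen point $x'_v$ to the actual load. If the load falls below $l_v$, set $l_v=h_v=x_v$.
3. Set $l_v=h_v=x_v$ also whenever $f_v(x_v)<p_v$.

None of these steps increases a cost.

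Start with the normalized initial solution, with $l=h=x$, $\mu=p$, $m=M$, $\alpha=2$ and $\beta_0=1$. In each round, run the three procedures of Lemma 3. If one gives profit at least $\delta\Gamma$, apply it, taking the new levels from Lemma 2, and normalize. Then update
$$\mu\leftarrow\mu\vee p,\qquad \alpha\leftarrow\alpha+\kappa,\qquad \beta_0\leftarrow2T\beta,\qquad m\leftarrow(1-1/T)m .$$
Otherwise stop and round the solution by Lemma 5.

Lemma 2 and (R1) preserve (2). Each round reduces $p(V)\le\Gamma/2$ by at least $\delta\Gamma$. There are therefore fewer than $T$ rounds, and $m\ge M/4$ throughout. The final α and $\beta_0$ depend only on ε, because δ depends on neither of them.

Finally, $\mu_v$ grows in a round by at most $(p'_v-p_v)^+$. Thus $p(V)+\epsilon\mu(V)$ never increases, and
$$\mu(V)\le\Gamma/\epsilon.\tag{4}$$

### 2.3 The Analysis

**Strategy.** We decompose the difference between the current solution and the optimum. Changes that fit in a window are divisible and can be shared among operations. The other changes lie behind sparse cuts. After discarding a little cost, we collect them into bounded groups. The flow between groups is small enough to be supplied through windows.

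**Lemma 4.** *When the local search stops, $p(V)\le(1+\epsilon)F^*+9\eta\Gamma$.*

*Proof.* We may assume $p(V)>F^*$, so $F^*<\Gamma/2$. We construct candidates for the three cases of Lemma 3 whose values sum to at least
$$p(V)-(1+\epsilon)F^*-6\eta\Gamma.\tag{5}$$
At termination each case has value less than $\eta\Gamma$, so this proves the lemma.

*The exchange.* Call $s$ a *sink* if $u^*_s<x_s$ and $f_s(u_s^*)<p_s$. Decompose $z^*-z$ into paths and cycles. For each sink $s$, retain paths ending at $s$ of total amount $g_s=x_s-u_s^*$, and discard everything else.

The starting vertices of the retained paths are the *sources*. Source $t$ sends an amount $g_t\le u^*_t-x_t$, of which $g_{ts}$ goes to $s$. The retained paths have congestion at most κ. Put
$$\mathrm{gain}_s=p_s-f_s(u_s^*),\qquad q_t=\chi\big(f_t(u_t^*)-p_t\big),\qquad k_s=p_s,\qquad k_t=f_t(u_t^*).$$
Every vertex other than a sink has $p_v\le f_v(u_v^*)$, by (2). Hence $q_t\ge0$ and
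$$\sum_s\mathrm{gain}_s-\sum_tq_t\ge p(V)-(1+\epsilon)F^*,\qquad \sum_sk_s+\sum_tk_t\le\Gamma.\tag{6}$$

Write $r_v=r_v(k_v)$ and $X_v=X_v(k_v)$. A source or sink is *fluid* if $g_v\le\beta r_v$, and *local* otherwise. The set $X_v$ exists for every local vertex. Convexity of the envelopes gives three facts, with costs measured by χ.

- **(W1)** A fluid source can supply any fraction of $g_t$ for at most that fraction of $q_t$. A fluid sink can shed any fraction of $g_s$ and earn at least that fraction of $\mathrm{gain}_s$.
- **(W2)** A local source can supply $\lambda\beta r_t$, for $\lambda\in[0,1]$, at cost at most $\lambda q_t$.
- **(W3)** A local sink assigned size $u_s^*$ in $Q$ can keep an additional load $\lambda\beta r_s/2$, for $\lambda\in[0,1]$, and still earn at least $\mathrm{gain}_s-2\lambda k_s$.

For (W1) and (W2), the level reached by the full amount lies in the current window. For (W3), condition (2) gives $x_s-l_s\le\beta r_s/2$, while $x_s-u_s^*>\beta r_s$. So the level $u_s^*+\beta r_s/2$ is at most $l_s$. It costs at most $p_s$ and lies in the window around $u_s^*$.

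*Discarding sinks.* Say that a local source $t$ and a local sink $s$ are *tied* if
$$s\in X_t\quad\text{and}\quad g_{ts}>2\kappa r_s.$$
A set $X$ with $\kappa\rho(X)<g_{ts}$ contains both of $s,t$ or neither. Discard three kinds of local sinks, together with their paths. The numbers $g_v$, $r_v$ and the classification above remain fixed.

1. *Sinks lying in $X_t$ for more than $N$ local sources $t$.* Since $k_s\le\mu_s$, their total $k_s$ is at most $\sum_t\mu(X_t)/N\le M\Gamma/N=\eta\Gamma$.
2. *Sinks tied to a source $t$ with $k_s\le k_t/M^2$.* Fix $t$, and among these sinks choose $s_0$ with minimum $r_{s_0}$. None of their ties to $t$ can cross the cut around $X_{s_0}$, so they all lie in this set. Their total $k_s$ is at most $Mk_{s_0}\le k_t/M$. Summing over $t$ gives at most $\eta\Gamma$.
3. *Sinks for which $\lfloor\log_{M^3}k_s\rfloor$ lies in one residue class modulo $1/\eta$.* Choose the class whose total $k_s$ is at most $\eta\Gamma$.

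The discarded gains total at most $3\eta\Gamma$.

*The groups.* Consider the graph of remaining ties on the remaining local vertices. An isolated source with $p_t<\eta k_t$ is called *new*. Every other component is a *group*.

Each tie satisfies $k_t/M^2<k_s<Mk_t$. Two sinks tied to one source therefore have cost ratio less than $M^3$. By the third rule, any two values $k_v$ in a group differ by a factor at most $R$.

Let $v_0$ minimize $r_v$ in a group $C$. Every tie in $C$ carries more than $2\kappa r_{v_0}$, so $C\subseteq X_{v_0}$. This set has mass less than $Mk_{v_0}$. Hence $C$ has at most $MR$ sinks, and the first rule gives $|C|\le K$.

Choose a sink of $C$ as its *center* $v$, or its only vertex if it has no sink. In both cases $k_{v_0}\le Rp_v$. Apply (R3) to $X_{v_0}$ with $k=2Rp_v$. It shows that the region $Y_v$ exists and
$$\rho(Y_v)\le2r_{v_0}.\tag{7}$$
No tie of $C$ can cross this cut, so $C\subseteq Y_v$.

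*Distributing the paths.* For each group $C$ with center $v$, use Open-close$(Y_v,Q)$, where $Q$ assigns the sizes $u^*$ on $C$. For the new sources, use one Open operation with their sizes $u^*$. We also use one Adjust operation. These are alternative operations, each applied to the current solution.

Consider a path from $t$ to a fluid sink.

- If $t$ is fluid, put the path in Adjust.
- If $t$ is new, put it in Open.
- If $t$ belongs to a group and the path stays in that group's region, put it in the group's operation.
- Otherwise put it in Adjust, supplying it by (W2).

Now consider a path from $t$ to a local sink $s$. It is handled in the operation of the group $C$ containing $s$, by the first applicable rule.

- If it leaves the region, omit it and let $s$ keep this load by (W3).
- If $t\in C$ or $t$ is fluid, use the path.
- If $s\notin X_t$, use the path and supply it by (W2).
- Otherwise omit it and use (W3). Here $t$ and $s$ are not tied, so $g_{ts}\le2\kappa r_s$.

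By (7) and the first discarding rule, sink $s$ keeps at most $2\kappa(N+1)r_s$ through (W3). Over all operations, source $t$ supplies at most $3\kappa r_t$ through (W2). Of this, $2\kappa r_t$ accounts for paths leaving its region, and $\kappa r_t$ for paths leaving $X_t$.

All these fractions are at most $\lambda=4\kappa(N+1)/\beta\le\eta/2$. Since $q_t\le2k_t$, the uses of (W2) and (W3) lose at most $2\lambda\Gamma\le\eta\Gamma$ in total.

Each operation uses a subset of the exchange paths, so its congestion is at most κ. Apart from the loss just counted, every remaining sink earns its gain once in total, and every source pays at most $q_t$. The only exception is a new source, which (3) charges $(1+\epsilon)k_t\le q_t+2\eta k_t$. This loses at most another $2\eta\Gamma$.

Distinct groups have distinct centers, so their profits sum to at most $\sum_vP_v$. Together with (6), this proves (5). □

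It remains to remove the fractions. We use the following form of the Lovász–Cherkassky theorem [7, 13]. In an undirected capacitated graph with terminals, let $\lambda_i$ be the minimum cut separating terminal $i$ from the others. There is a fractional packing of paths between distinct terminals in which the paths ending at each $i$ have total value $\lambda_i$. It can be found by linear programming.

**Lemma 5.** *The final fractional solution can be converted in polynomial time into a solution of cost at most $p(V)+\eta\Gamma$ and congestion at most $\alpha+10^4\beta_0/\eta$.*

*Proof.* Keep the levels $l_i,h_i$ fixed. Call $i$ *fractional* if $l_i<x_i<h_i$ and $q_i:=f_i(h_i)-f_i(l_i)>0$. Put
$$b_i=h_i-l_i,\qquad \pi_i=q_i/b_i,\qquad y_i=x_i-l_i .$$
Then $\sum_i\pi_iy_i\le\Gamma$. Let $Q$ be the total $q_i$ of the fractional vertices. If $Q\le\eta\Gamma$, round them all up. Otherwise we reduce $Q$ by a factor $63/64$, without increasing the cost, using additional congestion at most $144\beta_0\Gamma/Q$.

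*Equalizing prices.* Put $\theta=16\beta_0\Gamma/Q$. Minimize $\sum\pi_iy'_i$ over $0\le y'\le b$, subject to $y'-y=\partial\zeta$ and $\|\zeta\|\le\theta$. Only fractional vertices may change load.

Let φ be optimal dual potentials. By complementary slackness, $\phi_i=\pi_i$ at every vertex that remains fractional, and
$$\theta\sum_{ij\in E}c_{ij}|\phi_i-\phi_j|=\sum_i\phi_i(y_i-y_i')\le\sum_i\pi_i(y_i-y_i')\le\Gamma.\tag{8}$$
If the remaining fractional vertices have total $q_i$ at most $Q/2$, the step is complete. Suppose not.

*Finding partners.* Multiply all link capacities by $2\beta_0$. Attach a terminal to each remaining fractional vertex $i$ by a link of capacity $b_i$. Then $\lambda_i\le b_i$.

If $\lambda_i<b_i$, the minimal isolating set of this terminal contains $i$. Its part $X$ in $V$ has $\rho(X)<b_i/(2\beta_0)$. By (2) and (R3), $\mu(X)>mq_i/2\ge Mq_i/8$. Minimal isolating sets are disjoint by (1). By (4), these vertices therefore have total $q_i$ at most $8\mu(V)/M\le Q/8$.

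Take the Lovász–Cherkassky packing, and let $g_{ij}$ be its value between $i$ and $j$. We have $\sum_i\pi_i\lambda_i\ge3Q/8$. By (8), $\sum_{\{i,j\}}g_{ij}|\pi_i-\pi_j|\le Q/8$. Give the pair $\{i,j\}$ weight $g_{ij}\min\{\pi_i,\pi_j\}$. The total weight is
$$\frac12\Big(\sum_i\pi_i\lambda_i-\sum_{\{i,j\}}g_{ij}|\pi_i-\pi_j|\Big)\ge\frac Q8 .$$

*Moving load.* Orient each pair from higher to lower price, breaking ties arbitrarily. By conditional expectations, split the vertices into donors and receivers so that the pairs directed from a donor to a receiver have weight at least $Q/32$.

Put $\tau=64\Gamma/Q$. Transfer load maximally along these pairs, at most $\tau g_{ij}$ per pair, keeping every load within its two levels. This does not increase the cost and adds congestion at most $2\beta_0\tau$.

A pair whose ends both remain fractional has transferred exactly $\tau g_{ij}$. The donors initially had $\sum\pi_iy'_i\le\Gamma$, so such pairs have total weight at most $\Gamma/\tau=Q/64$. Pairs of weight at least $Q/64$ thus meet a vertex that has become integral. The pairs at $i$ weigh at most $\pi_ib_i=q_i$, so $Q$ drops by at least $Q/64$.

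The added congestions form a geometric series with sum at most $144\cdot64\,\beta_0/\eta$. There are at most $|V|$ steps. The numbers $\theta,\tau,g_{ij}$ depend only on the current sets of fractional vertices, not on their loads. Using basic flows in the first phase, the encoding lengths therefore stay polynomial. □

### 2.4 The Initial Solution

The number of rounds above is constant because the search starts within a constant factor of the optimum. We now provide such a start.

**Lemma 6.** *A solution of congestion at most 2 and cost at most $300F^*$ can be found in deterministic polynomial time.*

*Proof.* The case $F^*=0$ is a flow computation. Otherwise, by trying powers of two, assume that $F^*\le B\le2F^*$. Runs with other values of $B$ are stopped at the polynomial time bound.

Given a 2-feasible allocation $u$ of cost Φ, we find one of cost at most $70B+\Phi/2$. Starting with all maximum sizes and repeating this step reaches cost at most $150B$.

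*A guess.* Consider a vector $y\ge0$, indexed by pairs $(v,a)$ with $a\in A_v$, such that $\sum f_v(a)y_{v,a}\le2B$. Let $y^*$ be the indicator vector of $u^*$. We either find the required allocation or find a linear function Λ, with non-negative coefficients, such that $\Lambda(y^*)>\Lambda(y)$.

This suffices for the ellipsoid method [10]. A box $[y^*,y^*+\tau\mathbf 1]$, with $\tau>0$ of polynomial encoding length, satisfies the constraints on guesses and survives every such cut. Hence some guess succeeds after polynomially many iterations.

Let $\ell_v$ be the largest size $a$ with $\sum_{a'\ge a}y_{v,a'}\ge1/30$, or 0 if there is none. Then
$$C_f(\ell)\le60B,\qquad \sum_{a>\ell_v}y_{v,a}<1/30 .$$
Choose a coordinatewise minimal $0\le\sigma\le(u-\ell)^+$ such that $b=\ell+\sigma$ is 2-feasible. Where $\sigma_v>0$, put $p_v=f_v(u_v)$ and $\omega_v=p_v/\sigma_v$. Elsewhere set both to zero. For the analysis, let
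$$W=\{v:u^*_v>\ell_v\},\qquad e^*=(u^*-b)^+ .$$

We claim that $e^*-\sigma\mathbf 1_{V\setminus W}$ is 3-routable. By minimality, every vertex with $\sigma_v>0$ lies in a set that is tight for $b$. Tight sets are closed under union, so one tight set $X$ contains them all.

Given $Y\subseteq V$, put $Y'=X\cap Y$. Tightness of $X$ and 2-feasibility on $X\setminus Y$ give
$$b(Y')\le d(Y')-2\rho(X)+2\rho(X\setminus Y).$$
Our vector dominates $(u^*-\ell)^+-\sigma$. Writing $c(\cdot,\cdot)$ for the capacity between two sets, its sum on $Y$ is therefore at least
$$(u^*-b)(Y')\ \ge\ 2\rho(X)-2\rho(X\setminus Y)-\rho(Y')\ =\ c(Y',V\setminus X)-3c(Y',X\setminus Y)\ \ge\ -3\rho(Y).$$
This proves the claim.

*A greedy procedure.* Buying $(v,a)$ raises the supply $e_v$ to $\max\{e_v,a-b_v\}$. For a function as in Lemma 1, let $D(e)$ be the unserved request weight. In both applications below, $D\le4\Phi/3$.

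Given a target $H$, repeat the following while $D(e)>H+\Phi/30$. Buy a pair with $f_v(a)\le B$ whose gain is positive and at least $(D(e)-H)f_v(a)/B$. If there is none, fail.

By Lemma 1, the procedure cannot fail if $D(e\vee e^*)\le H$ for its starting supply $e$. A purchase of cost $k$ multiplies $D-H$ by at most $\exp(-k/B)$. The total spent is thus at most $B(1+\ln40)<5B$.

*First run: a reserve.* Use requests of amount $\sigma_v$ and weight $\omega_v$, requiring $e-t$ to be 3-routable. Start with $e=0$ and target $H=\Phi/15$.

If the run fails, the claim gives $p(W)>\Phi/15$. In that case
$$\Lambda(y')=\sum_vp_v\sum_{a>\ell_v}y'_{v,a}$$
is the required function, since $\Lambda(y)\le\Phi/30$.

Otherwise we obtain $e,t$ with unserved weight at most $\Phi/10$. Decompose a corresponding flow into paths from supplies to requests, allowing trivial paths. Let $\nu_v$ be the weight served from $v$, so $\nu(V)\le\Phi$. Deleting the paths that start in $W$ leaves amounts $t^*$ such that $e\mathbf 1_{V\setminus W}-t^*$ is 3-routable and
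$$\omega\cdot(\sigma-t^*)\le\Phi/10+\nu(W).$$

*Second run: closing capacity.* Use requests of amount $4\sigma_v/3$ and weight $\omega_v$, requiring $b+e'-t'$ to be 2-feasible. Start with the supply $e$ just obtained and target $H=2\Phi/15$.

The vector $u^*+\frac13(e\mathbf 1_{V\setminus W}-t^*)$ is 2-feasible. It is dominated by $b+(e\vee e^*)-t'$, where $t'=\sigma+t^*/3$ outside $W$ and $t'=0$ on $W$. Hence
$$D(e\vee e^*)\le\tfrac43p(W)+\tfrac13\big(\Phi/10+\nu(W)\big).$$
This is at most $H$ if $p(W)+\nu(W)\le\Phi/15$. So if the run fails, we may take
$$\Lambda(y')=\sum_v(p_v+\nu_v)\sum_{a>\ell_v}y'_{v,a},$$
for which $\Lambda(y)\le\Phi/15<\Lambda(y^*)$.

Otherwise the second run ends with $e',t'$ and unserved weight at most $\Phi/6$. At each vertex, allocate the largest of $\ell_v$, the sizes bought there, and, if $t'_v<\sigma_v$, the old size $u_v$. This allocation dominates $b+e'-t'$, so it is 2-feasible.

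Each retained old size accounts for unserved weight at least $p_v/3$. The total cost is therefore at most $60B+10B+\Phi/2$. □

### 2.5 The Result

**Theorem 1.** *Fix $\epsilon\in(0,1/2]$. Consider universal facility location with non-decreasing costs in an undirected capacitated network, with splittable flow and no distance costs. A deterministic polynomial-time algorithm finds a solution that respects every facility capacity, costs at most $(1+\epsilon)F^*$, and has congestion at most*
$$2^{2^{O(\epsilon^{-1}\log\epsilon^{-1})}}.$$

*Proof.* Lemmas 4–6 give cost at most $(1+\epsilon)F^*+10\eta\Gamma\le(1+11\epsilon)F^*$. The constants $K$ and $T$ are $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$. After fewer than $T$ rounds, α and $\beta_0$ are $2^{O(T\log T)}$, and Lemma 5 gives the congestion bound. Each round solves polynomially many linear programs, with exponent $O(K)$. Rescaling ε completes the proof. □

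The theorem also covers non-monotone costs, such as simultaneous lower and upper bounds, if a small total shortfall is allowed.

**Corollary 1.** *Fix $\epsilon\in(0,1/2]$, and let each vertex have an arbitrary list of permitted loads with non-negative costs. Suppose that a given budget $F>0$ admits a flow of congestion at most 1 in which every load is permitted. In polynomial time, one can choose permitted values $a_v$ of total cost at most $(1+2\epsilon)F$, and a flow whose congestion depends only on ε, with loads $x\le a$ and*
$$\sum_v(a_v-x_v)\le2\epsilon\,d(V).$$

*Proof.* The case $d(V)=0$ is trivial. Otherwise put $\lambda=F/(\epsilon d(V))$ and
$$f'_v(x)=\min\{\lambda a+f_v(a):\ a\ge x\text{ is permitted}\}.$$
Subtract the constants $f'_v(0)$ and apply Theorem 1 with accuracy $\epsilon^2$. The resulting permitted values satisfy
$$\lambda\big(a(V)-d(V)\big)+\sum_vf_v(a_v)\le F+\epsilon^2(F/\epsilon+F)\le(1+2\epsilon)F .$$
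Both terms on the left are non-negative, and $x(V)=d(V)$. The two bounds follow. □

Both relaxations in Theorem 1 are needed unless P = NP. First, cost exactly $F^*$ is NP-hard at every congestion. When all link capacities exceed the total demand, the problem contains minimum knapsack.

Second, no constant cost factor is possible at congestion 1. Given a set cover instance, create a root with a free facility large enough for all demand. Give each element demand 1 and a link to the root whose capacity is its frequency. Give each set $A$ demand $|A|$, a facility of size $|A|$ and cost 1, and unit links to its elements.

Opening a cover is feasible, since each element can then feed all its unopened sets. Conversely, let $X$ consist of the unopened sets and the uncovered elements. Then $d(X)-\rho(X)$ is the number of uncovered elements, so feasibility forces a cover. The hardness of set cover [9] therefore applies.
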